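# Accelerated Broadcast-Based Convex Optimization over a Lossy Network, with a Tight Bound for Linear Consensus on Rings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $m$ agents that broadcast at the ticks of independent Poisson clocks. Links fail at random, with equal reliability in both directions. A message is one vector, with no sender identifier and no acknowledgment. We show that consensus can be accelerated in this model, provided that the agents share a clock and know bounds on the network parameters. For bounded degrees, reliabilities bounded below and Laplacian gap $\lambda_2$, a recursion with logarithmically many momentum vectors has mean-square time constant $O(\lambda_2^{-1/2}\ln^2(2+1/\lambda_2))$. We use it, with $m$ known, to minimize an average of Lipschitz convex functions over a compact convex set from stochastic subgradients. The expected error at time $T$ is $\tilde O\big(\lambda_2^{-1/2}T^{-1}+T^{-1/2}+(m\lambda_2T)^{-1/2}\big)$.

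We also prove that the squared logarithm is necessary for linear schemes whose deterministic coefficients are common to all agents. On rings with reliability $1/2$ and size known within a factor of two, the best such scheme needs time $\Theta(m\ln^2m\,\ln(1/\epsilon))$ to reach relative disagreement $\epsilon$. The lower bound allows any amount of memory and arbitrary time-varying coefficients.

## I. INTRODUCTION

A wireless node reaches several neighbors with one transmission, but it does not learn which of them heard it. Nedić [13], building on the broadcast consensus scheme of [1], showed that this is enough for convex optimization. Her algorithm converges almost surely under random link failures, with no bidirectional exchange. Its information spreads by diffusion, however, and its error bounds grow with the inverse spectral gap. The usual finite-time guarantee for methods of this kind is $\tilde O((\lambda_2T)^{-1/2})$ [3].

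With stronger communication, $1/\lambda_2$ can be replaced by $1/\sqrt{\lambda_2}$. In reliable synchronous networks, one momentum vector does this for consensus [14], and further memory does not improve the worst-case rate [15]. The optimal rate for nonsmooth optimization in such networks is of order $\lambda_2^{-1/2}T^{-1}+T^{-1/2}$ [16]. Asynchronous pairwise gossip was accelerated in [6], using a shared clock. These methods rely on exchanges that cancel when summed over the agents. A lossy broadcast has no such cancellation. Its error reaches every mode of the network, and momentum amplifies that error.

Packet losses can be repaired with running sums for each link [17] or with channel codes [18]. Unknown audiences can be handled by tracking the weight of each agent [10]. These methods require the agents to tell their sources apart. For unrepaired losses, the accuracy of unaccelerated consensus is bounded in [7]. We know of no accelerated method that uses only the bare broadcasts of [13].

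Our contribution has three parts. Throughout, the agents share a clock and know bounds on the network parameters, while their transmissions remain uncoordinated.

First, we give an accelerated averaging recursion for every connected network in the model of [13] (Proposition 1). For bounded expected degrees, its time constant is within a squared logarithm of the bound for bidirectional gossip in [6].

Second, we solve the constrained, nonsmooth, stochastic problem of [13] over a compact set (Proposition 2). Suppose that degrees are bounded, reliabilities are bounded below, and $\lambda_2$ is at least of order $1/m$. Then our rate equals, up to logarithms, that of the optimal synchronous method of [16]. On a square grid, accuracy $\epsilon$ takes time $\tilde O(\sqrt m/\epsilon+1/\epsilon^2)$, against $\tilde O(m/\epsilon^2)$ for the diffusive guarantee.

Third, we determine the cost of lossy broadcasting for linear consensus on rings whose size is known within a factor of two (Proposition 3). Time $O(m\ln(1/\epsilon))$ suffices with bidirectional exchanges [6], [14]. With lossy broadcasts the answer is $\Theta(m\ln^2m\,\ln(1/\epsilon))$. The lower bound assumes deterministic coefficients common to all agents, but neither time invariance nor a limit on memory.

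Several ingredients have predecessors. Momentum vectors with geometrically spaced damping rates appear in [11]. The closest idea to our recursion is that of [19], which uses long memory to accelerate stochastic gradient descent under multiplicative noise. Mean-square loop-gain arguments are used in [5] and [20]. Our outer iteration adapts the primal-dual method of [2] and the communication sliding of [9]. The lower bound takes a different route: it combines Carleman's resolvent inequality with a harmonic measure estimate.

Section II gives the model and the algorithms. Section III collects preliminary estimates, which are proved in the Appendix. Section IV contains the convergence results, Section V the lower bound, and Section VI the conclusions.

**Notation.** We write $\|\cdot\|$ for the Euclidean or $L^2$ norm, $P_X$ for projection on $X$, $\mathbf 1$ for the all-ones vector, and $\mathrm i$ for the imaginary unit. A bar denotes the average over the agents. The relation $A\lesssim B$ means $A\le cB$ for an absolute constant $c$, and $A\asymp B$ means $A\lesssim B\lesssim A$. The notation $\tilde O$ hides logarithmic factors.

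## II. PROBLEM, ALGORITHM AND ASSUMPTIONS

The agents $1,\dots,m$, with $m\ge2$, wish to solve

$$\text{minimize } f(x)=\frac1m\sum_{i=1}^m f_i(x)\quad\text{subject to } x\in X\subset\mathbb R^n, \tag{1}$$

where only agent $i$ has access to $f_i$. Each agent broadcasts at the ticks of its own rate-one Poisson clock. Thus, by time $T$ it has sent $T$ messages on average. Agent $i$ hears a broadcast of agent $j$ with probability $p_{ij}$. All clocks and reception events are independent.

Let $L$ be the Laplacian, with $L_{ij}=-p_{ij}$ for $i\ne j$ and $L_{ii}=\sum_{j\ne i}p_{ij}$.

### A. Assumptions

*Assumption 1:* We have $p_{ij}=p_{ji}$, and the links with $p_{ij}>0$ form a connected graph.

Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_m$ be the eigenvalues of $L$, with orthonormal eigenvectors $\phi_k$. Define

$$\rho_i(\mu)=\sum_{k\ge2:\ \lambda_k\le\mu}[\phi_k]_i^2 .$$

*Assumption 2:* The agents can read a common time $t$. They know positive numbers $\lambda\le\lambda_2$, $D\ge1+\max_iL_{ii}$ and $\chi\le1/\lambda$ such that $\rho_i(\mu)\le\sqrt{\chi\mu}$ for all $i$ and all $\mu>0$.

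The condition on $\chi$ excludes no network, as Lemma 1 will show. The next assumption is needed only for optimization.

*Assumption 3:* The set $X$ is compact and convex, with diameter at most $C_X$. Each $f_i$ is convex and $C$-Lipschitz on $X$. Once per unit of time, agent $i$ can query a point of $X$ and obtain a random vector. Conditionally on the past, this vector has second moment at most $C^2$, and its mean is a subgradient of $f_i$ at that point. The agents know $C$, $C_X$, $m$, the horizon $T\ge2$ and a common point $x^0\in X$.

### B. Broadcast Averaging Algorithm

Let $J$ be the least positive integer with $4^J\ge1/(\chi\lambda)$. For a sufficiently large absolute constant $c_1$, put

$$\tau_*=c_1DJ^2\sqrt{\chi/\lambda}. \tag{2}$$

Choose any $\tau\ge\tau_*$ and set

$$\gamma=\frac1\tau,\qquad \omega_\ell=2^{\ell+1}\gamma,\qquad \kappa=\frac{\omega_1^2}{\lambda},\qquad \beta=J^2\sqrt{\kappa\chi}.$$

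Let $\kappa_1=\kappa$, and $\kappa_\ell=\kappa/J$ for $2\le\ell\le J$. Note that $\beta\le4/(c_1D)$.

Agent $i$ has an input $b_i\in\mathbb R^n$. It stores an estimate $x_i$ and momentum vectors $v_i^1,\dots,v_i^J$.

**Initialization.** Set $v_i^1=5\gamma b_i$. Set $x_i$ and all other momenta to zero.

**Between receptions.** The variables follow

$$\dot x_i=\sum_{\ell=1}^Jv_i^\ell,\qquad \dot v_i^\ell=-(\omega_\ell+\gamma)v_i^\ell. \tag{3}$$

**At a tick.** When its clock ticks, agent $j$ broadcasts $x_j$. Each agent $i$ that hears it performs, simultaneously,

$$x_i\leftarrow x_i+\beta(x_j-x_i),\qquad v_i^\ell\leftarrow v_i^\ell+\kappa_\ell(x_j-x_i). \tag{4}$$

**Output.** At a time $H\ge\tau$, agent $i$ returns

$$y_i=\frac{\int_{H-\tau}^Hx_i(t)\,dt}{\int_{H-\tau}^H(1-e^{-5\gamma t})\,dt}. \tag{5}$$

The denominator is at least $4\tau/5$. Both (3) and the integral in (5) have closed forms between events, so an agent can sleep during those intervals.

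### C. Broadcast Optimization Algorithm

Take $\tau=\tau_*$. For a sufficiently large absolute constant $c_2$, let $H=\lceil c_2\tau\ln(mT)\rceil$ and $N=\lfloor T/H\rfloor$. If $N=0$, the agents return $x^0$. Otherwise, define

$$\varrho=\frac{D}{m\lambda\tau},\qquad \sigma=\frac{C}{2C_X},\qquad \alpha=\frac{C_X}{C\sqrt{NH}},\qquad \eta=\frac{C_X}{2C\sqrt{1+N\varrho}}.$$

Let $\mathcal B$ be the ball of radius $C$ about the origin. Agent $i$ starts with $z_i=a_i^0=w_i^0=x^0$ and $u_i^0=0$. Write $d_i^k=a_i^k-w_i^k$, with $d_i^{-1}=0$. Phase $k=1,\dots,N$ lasts $H$ units of time and consists of the following steps.

1. Set $u_i^k=P_{\mathcal B}[u_i^{k-1}+\sigma(2d_i^{k-1}-d_i^{k-2})]$.
2. Run (3)–(5) with inputs $u_i^k$, obtaining $y_i^k$. Set $w_i^k=P_X[w_i^{k-1}+\eta y_i^k]$.
3. Concurrently with step 2, repeat $H$ times: obtain a stochastic subgradient $g$ of $f_i$ at $z_i$, and set
$$z_i\leftarrow P_X\big[z_i-\alpha\big(g+u_i^k+2\sigma(z_i-a_i^{k-1})\big)\big].$$
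Let $a_i^k$ be the mean of these $H$ query points.

The variable $z_i$ carries over between phases. Agent $i$ returns $\hat w_i=\frac1N\sum_{k=1}^Nw_i^k$.

## III. PRELIMINARIES

### A. The Network Parameter

The effective resistance between $i$ and $j$ is the supremum of $(u_i-u_j)^2/u^TLu$ over nonconstant $u\in\mathbb R^m$. It is a metric [8], and it is at most $1/p_{ij}$. The following estimate is a variant of those in [12].

*Lemma 1:* Let Assumption 1 hold and let $0<\lambda\le\lambda_2$. Suppose that the links of effective resistance at most $R$ connect the network. Then $\chi=\min\{16R,1/\lambda\}$ satisfies the condition in Assumption 2.

In particular, suppose that the degrees are bounded and the positive $p_{ij}$ are bounded below. Then the choice $\lambda\asymp\lambda_2$ gives $\tau_*=O(\lambda_2^{-1/2}\ln^2(2+1/\lambda_2))$.

### B. Alternative Representation of the Algorithm

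The averaging algorithm treats the coordinates separately, so we take $n=1$ and regard $x$ and $b$ as vectors in $\mathbb R^m$. All moments are finite on bounded time intervals, because each tick multiplies the norm of the state by a bounded factor.

The cumulative sum of the differences $x_j-x_i$ applied in (4) has differential $-Lx\,dt+dM$, where $M$ is a martingale in $\mathbb R^m$. Let $Q(t)\,dt$ be its predictable covariation.

*Lemma 2:* Under Assumptions 1 and 2, every positive semidefinite matrix $G$ satisfies
$$\operatorname{tr}(GQ)\le2D\,\big(\max_iG_{ii}\big)\,x^TLx.$$

Define

$$h(s)=\beta+\sum_{\ell=1}^J\frac{\kappa_\ell}{s+\omega_\ell}.$$

For $\mu\ge0$, let $\psi_\mu(t)$ and $g_\mu(t)$ be the functions with respective Laplace transforms

$$\frac{5\gamma}{(s+5\gamma)\,(s+\mu h(s+\gamma))}\qquad\text{and}\qquad\frac{h(s+\gamma)}{s+\mu h(s+\gamma)}.$$

Variation of constants in (3)–(4) gives

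$$\phi_k^Tx(t)=\psi_{\lambda_k}(t)\,\phi_k^Tb+\int_0^tg_{\lambda_k}(t-s)\,\phi_k^TdM(s). \tag{6}$$

*Lemma 3:* We have $\psi_0(t)=1-e^{-5\gamma t}$ and $0\le g_0(t)\lesssim\gamma/\lambda$. For every $\mu\ge\lambda$,

$$\Gamma(\mu):=\mu\int_0^\infty e^{2\gamma t}g_\mu(t)^2dt\lesssim\beta+J\sqrt{\kappa/\mu},\qquad \mu\int_0^\infty e^{2\gamma t}\psi_\mu(t)^2dt\lesssim\frac\lambda\gamma.$$

## IV. CONVERGENCE RESULTS

*Proposition 1:* Let Assumptions 1 and 2 hold, and let $H\ge\tau\ge\tau_*$. The outputs (5) satisfy $\mathsf E[\bar y]=\bar b$ and

$$\sum_i\mathsf E\|y_i-\bar y\|^2\lesssim e^{-2H/\tau}\sum_i\|b_i\|^2,\qquad \mathsf E\|\bar y-\bar b\|^2\lesssim\frac{D}{m\lambda\tau}\cdot\frac1m\sum_i\|b_i\|^2.$$

*Proof:* We may take $n=1$. Put $G=\sum_{k\ge2}\Gamma(\lambda_k)\phi_k\phi_k^T$. Since $\rho_i(\mu)\le\min\{1,\sqrt{\chi\mu}\}$,

$$\sum_{k\ge2}\frac{[\phi_k]_i^2}{\sqrt{\lambda_k}}=\frac12\int_\lambda^\infty\frac{\rho_i(\mu)}{\mu^{3/2}}\,d\mu\le\sqrt\chi\Big(1+\frac12\ln\frac1{\chi\lambda}\Big)\le2J\sqrt\chi.$$

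Lemma 3 therefore gives $G_{ii}\lesssim\beta+J^2\sqrt{\kappa\chi}=2\beta$. As $\beta\le4/(c_1D)$, we can fix $c_1$ so that $2D\max_iG_{ii}\le1/2$.

Let $I(t)=\int_0^te^{2\gamma s}\,\mathsf E[x(s)^TLx(s)]\,ds$. Apply the Itô isometry to (6), and then use Fubini's theorem and Lemmas 2 and 3. For an absolute constant $c$, we obtain

$$I(t)\le c\,\frac\lambda\gamma\|b\|^2+\int_0^te^{2\gamma s}\,\mathsf E\operatorname{tr}(GQ(s))\,ds\le c\,\frac\lambda\gamma\|b\|^2+\frac12I(t).$$

Since $I(t)$ is finite, it follows that $I(\infty)\lesssim\lambda\tau\|b\|^2$.

We have $x^TLx\ge\lambda\|x-\bar x\mathbf 1\|^2$. Jensen's inequality in (5) thus yields

$$\mathsf E\|y-\bar y\mathbf 1\|^2\lesssim\frac{e^{-2\gamma(H-\tau)}}{\lambda\tau}\,I(\infty)\lesssim e^{-2H/\tau}\|b\|^2.$$

For the average, (6) with $k=1$ reads

$$\bar x(t)-(1-e^{-5\gamma t})\bar b=\int_0^tg_0(t-s)\,d\bar M(s).$$

The right side has mean zero. Apply Lemma 2 to the matrix $\mathbf 1\mathbf 1^T/m^2$, and use the bound on $g_0$. The second moment of the right side is then at most a constant times

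$$\frac{\gamma^2}{\lambda^2}\cdot\frac D{m^2}\,I(\infty)\lesssim\frac{D\|b\|^2}{m^2\lambda\tau}.$$

The claims about $\bar y$ follow from (5). ∎

*Proposition 2:* Let Assumptions 1–3 hold, and let $f^*$ be the optimal value of (1). For every agent $i$, the algorithm of Section II-C satisfies

$$\mathsf E f(\hat w_i)-f^*\lesssim CC_X\left(\frac{\tau_*\ln(mT)}T+\frac1{\sqrt T}+\sqrt{\frac{D\ln(mT)}{m\lambda T}}\right).$$

*Proof:* We have $\rho_i(\lambda_m)\ge1/2$ and $\lambda\le\lambda_m\le2D$. Hence $\chi\ge1/(8D)$, so that $\tau\gtrsim1$ and $H\asymp\tau\ln(mT)$. If $N=0$, the claim follows from Lipschitz continuity. Suppose that $N\ge1$, so that $NH\ge T/2$. Let $x^*$ solve (1). We write $\Delta a_i^k=a_i^k-a_i^{k-1}$, and similarly for $w$ and $d$.

Apply Proposition 1 conditionally on the history at the start of phase $k$. The vector $\bar y^k-\bar u^k$ has conditional mean zero. For $c_2$ large enough, we also have

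$$\mathsf E\|\bar y^k-\bar u^k\|^2\lesssim\varrho C^2,\qquad \mathsf E\|y_i^k-\bar y^k\|^2\le C^2/N^4. \tag{7}$$

Define a common sequence by $w^0=x^0$ and $w^k=P_X[w^{k-1}+\eta\bar y^k]$. Projection is nonexpansive, so (7) gives

$$\mathsf E\|w_i^k-w^k\|\le C_X/N\qquad\text{for all } i \text{ and } k\le N. \tag{8}$$

We next derive one inequality from each step of the algorithm.

The direction used in step 3 has conditional second moment at most $9C^2$. Summing the projection inequality over all $NH$ inner iterations gives

$$\sum\mathsf E\Big[f_i(z_i)-f_i(x^*)+\big(u_i^k+2\sigma(z_i-a_i^{k-1})\big)^T(z_i-x^*)\Big]\le\frac{C_X^2}{2\alpha}+\frac92\alpha NHC^2=5CC_X\sqrt{NH}.$$

The bracket is convex in $z_i$, and

$$2(z-a)^T(z-x^*)=\|z-a\|^2+\|z-x^*\|^2-\|a-x^*\|^2.$$

We apply Jensen's inequality within each phase and telescope, obtaining

$$\sum_k\mathsf E\big[f_i(a_i^k)-f_i(x^*)+(u_i^k)^T(a_i^k-x^*)\big]\le5CC_X\sqrt{N/H}+\sigma C_X^2-\sigma\sum_k\mathsf E\|\Delta a_i^k\|^2. \tag{9}$$

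For step 2, the projection inequality is

$$2\eta\,(y_i^k)^T(x^*-w_i^k)\le\|w_i^{k-1}-x^*\|^2-\|w_i^k-x^*\|^2-\|\Delta w_i^k\|^2.$$

With $\zeta=y_i^k-\bar u^k$, we also have

$$\zeta^T(w_i^k-x^*)\le\zeta^T(w_i^{k-1}-x^*)+\eta\|\zeta\|^2+\frac1{4\eta}\|\Delta w_i^k\|^2.$$

By (7) and the conditional unbiasedness of $\bar y^k$, the first term on the right has expectation at most $CC_X/N^2$. Moreover, $\mathsf E\|\zeta\|^2\lesssim C^2(\varrho+N^{-4})$ and $1/(4\eta)\ge\sigma$. Hence, for an absolute constant $c$,

$$\sum_k\mathsf E\big[(\bar u^k)^T(x^*-w_i^k)\big]\le c\,CC_X\sqrt{1+N\varrho}-\sigma\sum_k\mathsf E\|\Delta w_i^k\|^2. \tag{10}$$

For step 1 and any $u\in\mathcal B$,

$$2\sigma\,(2d_i^{k-1}-d_i^{k-2})^T(u-u_i^k)\le\|u-u_i^{k-1}\|^2-\|u-u_i^k\|^2-\|u_i^k-u_i^{k-1}\|^2.$$

The difference between $d_i^k$ and $2d_i^{k-1}-d_i^{k-2}$ is $\Delta d_i^k-\Delta d_i^{k-1}$. Since $\Delta d_i^0=0$, summation by parts gives

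$$\sum_{k=1}^N(\Delta d_i^k-\Delta d_i^{k-1})^T(u-u_i^k)=(\Delta d_i^N)^T(u-u_i^N)+\sum_{k<N}(\Delta d_i^k)^T(u_i^{k+1}-u_i^k).$$

Young's inequality now shows that, on every sample path and for all $u\in\mathcal B$,

$$\sum_k(d_i^k)^T(u-u_i^k)\le\frac{C^2}{2\sigma}+\frac\sigma2\sum_k\|\Delta d_i^k\|^2. \tag{11}$$

Let $\hat a_i=\frac1N\sum_ka_i^k$. Choose $u$ in (11) so that $\sum_k(d_i^k)^Tu=NC\|\hat a_i-\hat w_i\|$, take expectations, and add (9) and (10). The squared increments have a nonpositive sum, because $\|\Delta d\|^2\le2\|\Delta a\|^2+2\|\Delta w\|^2$.

The remaining bilinear terms add up to $\sum_k(u_i^k-\bar u^k)^T(w_i^k-x^*)$. After averaging over $i$, we may replace $x^*$ here by $w^k$. By (8), the expectation of this average is at least $-2CC_X$. Convexity and Lipschitz continuity give

$$f_i(\hat w_i)\le\frac1N\sum_kf_i(a_i^k)+C\|\hat a_i-\hat w_i\|.$$

Therefore

$$\frac1m\sum_i\mathsf E f_i(\hat w_i)-f^*\lesssim CC_X\Big(\frac1{\sqrt{NH}}+\frac1N+\sqrt{\frac\varrho N}\Big).$$

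By (8), replacing all the $\hat w_i$ with the output of any one agent costs at most $2CC_X/N$. Substituting the values of $N$ and $\varrho$ completes the proof. ∎

## V. LOWER BOUNDS

Let $\mathcal C_m$ be the ring of $m$ agents with $p_{i,i\pm1}=1/2$. A *linear scheme* with horizon $T$ and message length $q$ is defined as follows. Agent $i$ has a scalar input $b_i$ and a state $z_i\in\mathbb R^r$, with $z_i(0)=b_iz^0$. Put $x_i=K(t)z_i\in\mathbb R^q$.

- Between events, $\dot z_i=A(t)z_i$.
- At its own tick, agent $i$ broadcasts $x_i$ and then adds $S(t)z_i$ to its state.
- On hearing $x_j$, it adds $B(t)z_i+F(t)(x_j-x_i)$ to its state.
- Its output is $y_i=o^Tz_i(T)$.

The vectors $z^0,o$ and the bounded measurable matrix functions $A,B,F,K,S$ are deterministic and common to all agents. There is no restriction on $r$ or on the magnitude of the coefficients.

The class contains (3)–(5). It also contains unconstrained broadcast gradient methods with momentum, gradient tracking and time-dependent stepsizes, when they are applied to $f_i(x)=\frac12(x-b_i)^2$. It excludes nonlinear rules and coefficients that depend on identifiers or on local event counts.

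*Proposition 3:* There are absolute constants $c>0$ and $m_0$ for which the following holds. Let $m\ge m_0$ and $0<\epsilon\le1/4$. Suppose that one linear scheme satisfies, on every ring $\mathcal C_{m'}$ with $m/2\le m'\le m$,

$$\mathsf E\|y-\bar y\mathbf 1\|^2\le\epsilon^2\|b\|^2\ \text{ for all } b,\qquad \mathsf E[\bar y]\ge\tfrac12\ \text{ for } b=\mathbf 1. \tag{12}$$

Then:

(a) $qT\ge c\,m\ln^2m\,\ln(1/\epsilon)$.

(b) On $\mathcal C_m$, some input $b\ne0$ has $\mathsf E(\bar y-\bar b)^2\ge c\|b\|^2/(qT)$.

Both bounds are attained with $q=1$. The parameters $\lambda=1-\cos(2\pi/m)$, $D=2$ and $\chi=32$ are valid for all these rings, and they give $\tau_*\asymp m\ln^2m$. Proposition 1 then yields (12) at a time $T\asymp m\ln^2m\,\ln(1/\epsilon)$. For $\epsilon=1/4$ and any longer horizon, the choice $\tau\asymp T$ matches (b).

The proof uses Carleman's inequality [4, Section XI.6] in the following form. Recall that a Volterra operator with a square-integrable kernel is quasinilpotent.

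*Lemma 4:* Let $G$ be an integral operator on $L^2([0,T];\mathbb C^q)$ whose kernel $G(t,s)$ is square integrable and vanishes for $s>t$. Then the Neumann series for $(I+G)^{-1}$ converges, and
$$\|(I+G)^{-1}\|\le\exp\big(\tfrac12+\tfrac12\|G\|_{\rm HS}^2\big),$$
where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

For $\mu\in\mathbb C$, let $\Phi_\mu(t,s)$ be the transition matrix of the linear system with matrix $A+S+B-\mu FK$. Define the entire function

$$\Psi(\mu)=o^T\Phi_\mu(T,0)z^0.$$

Every agent ticks at rate one and hears at rate one. Hence $\mathsf E[y]=\Psi(L)b$ on each ring, with the same function $\Psi$. In particular, (12) gives $\Psi(0)\ge1/2$, and $|\Psi(\mu)|\le\epsilon$ at every nonzero Laplacian eigenvalue of these rings. The next lemma shows that link failures also limit the growth of $\Psi$ away from these eigenvalues.

*Lemma 5:* Suppose that (12) holds on $\mathcal C_{m'}$, where $4\le m'\le m$. For $1\le j\le m'/4$, put $\theta_j=2\pi j/m'$ and $\mu_j=1-\cos\theta_j$. There are numbers $\mathcal H_{j,m'}\ge0$ such that

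$$\frac1{m'}\sum_j\sin^2\theta_j\,\mathcal H_{j,m'}\le2qT \tag{13}$$

and, for all $\zeta\in\mathbb C$,

$$\ln\frac{|\Psi(\zeta)|}\epsilon\le\ln\Big(1+2|\zeta-\mu_j|\sqrt{m^3qT}\Big)+\frac12|\zeta-\mu_j|^2\,\mathcal H_{j,m'}. \tag{14}$$

*Proof:* Use the random input

$$b_i=\sum_{1\le j\le m'/4}\frac1j\cos(\theta_ji+\varpi_j),$$

where the phases $\varpi_j$ are independent and uniform. Its law is invariant under rotations of the ring. Write $\hat b_j=\frac1{m'}\sum_ib_ie^{-\mathrm i\theta_ji}$, and use the same notation for other vectors. Then $|\hat b_j|=1/(2j)$, $\bar b=0$ and $\|b\|^2\le m'$. By rotation invariance, the matrix

$$\Sigma(t)=\mathsf E\big[(x_{i+1}-x_{i-1})(x_{i+1}-x_{i-1})^T\big]$$

does not depend on $i$.

We first bound the martingale part of $z$ from below. Its predictable covariation rate is the sum, over broadcasters, of the second moments of the jumps. This dominates the sum of their covariances over the reception events. Receptions are independent, so the latter sum is block diagonal. With $w_\pm=Bz_i+F(x_{i\pm1}-x_i)$, its $i$-th block is

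$$\tfrac14\big(w_+w_+^T+w_-w_-^T\big)\succeq\tfrac18(w_+-w_-)(w_+-w_-)^T.$$

The right side has expectation $F\Sigma F^T/8$. Consequently, each Fourier coefficient of the martingale has expected covariation rate at least $F\Sigma F^T/(8m')$.

Define

$$\psi_j(t)=K(t)\Phi_{\mu_j}(t,0)z^0,\qquad g_j(s)=o^T\Phi_{\mu_j}(T,s)F(s),$$

and let $G_j(t,s)=K(t)\Phi_{\mu_j}(t,s)F(s)$ for $s\le t$, with $G_j(t,s)=0$ otherwise. Parseval's identity and the Itô isometry give

$$\Sigma(t)\succeq\sum_{1\le j\le m'/4}\sin^2\theta_j\left[\frac{\psi_j(t)\psi_j(t)^T}{j^2}+\frac1{2m'}\int_0^tG_j(t,s)\Sigma(s)G_j(t,s)^Tds\right]. \tag{15}$$

We now normalize by the noise level, which may vary arbitrarily in time. Let $P=\Sigma^{1/2}$, with pseudoinverse $P^+$, and set

$$\tilde\psi_j=P^+\psi_j,\qquad \tilde G_j(t,s)=P(t)^+G_j(t,s)P(s),\qquad \tilde g_j=g_jP.$$

By (15), the ranges of $\psi_j(t)$ and $G_j(t,s)P(s)$ lie in the range of $P(t)$ almost everywhere. Thus

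$$\psi_j=P\tilde\psi_j,\qquad G_j(t,s)P(s)=P(t)\tilde G_j(t,s). \tag{16}$$

Multiply (15) by $P(t)^+$ on both sides, take the trace, and integrate over $[0,T]$. This yields

$$\sum_j\sin^2\theta_j\left[\frac{\|\tilde\psi_j\|^2}{j^2}+\frac{\|\tilde G_j\|_{\rm HS}^2}{2m'}\right]\le qT.$$

Hence (13) holds with $\mathcal H_{j,m'}=\|\tilde G_j\|_{\rm HS}^2$. Since $\sin\theta_j\ge4j/m'$, we also obtain

$$\|\tilde\psi_j\|\le\frac{m'}4\sqrt{qT}. \tag{17}$$

The covariation bound, applied to the output, gives

$$\mathsf E|\hat y_j|^2\ge\frac{\|\tilde g_j\|^2}{8m'}. \tag{18}$$

This also holds for $j=0$, with $\theta_0=\mu_0=0$. For $j\ge1$, the left side is at most $\epsilon^2$ by (12), so that $\|\tilde g_j\|\le\epsilon\sqrt{8m'}$.

Finally, put $\Delta=\zeta-\mu_j$. Iterating the variation of constants formula and using (16), we find

$$\Psi(\zeta)-\Psi(\mu_j)=\sum_{k\ge0}(-\Delta)^{k+1}\int_0^Tg_j\,(G_j^k\psi_j)\,dt=-\Delta\int_0^T\tilde g_j\,(I+\Delta\tilde G_j)^{-1}\tilde\psi_j\,dt.$$

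Relation (14) follows from Lemma 4, the bounds on $\tilde g_j$ and $\tilde\psi_j$, and $|\Psi(\mu_j)|\le\epsilon$. ∎

*Proof of Proposition 3:* (a) The proof has three steps.

*Step 1: combining the rings.* Let $\xi_0=1-\cos(2\pi/m)\asymp m^{-2}$. Given $\xi\in[\xi_0,1]$, write $\xi=1-\cos\vartheta$ with $\vartheta\in[2\pi/m,\pi/2]$, and let $v=m\vartheta/(2\pi)\ge1$. For each integer $j\in[v/2,v]$, take $m'=\lceil2\pi j/\vartheta\rceil$. Then $m/2\le m'\le m$, and

$$(1-2/m)\,\vartheta\le\frac{2\pi j}{m'}\le\vartheta.$$

Among these pairs $(j,m')$, select one that minimizes $\mathcal H_{j,m'}$. Denote the minimum by $\mathcal H(\xi)$ and the corresponding eigenvalue by $\mu(\xi)$.

Since $\sum_{j\in[v/2,v]}1/j\ge1/2$, we have $\mathcal H(\xi)\le2\sum_j\mathcal H_{j,m'}/j$. A given pair $(j,m')$ occurs for a set of $\vartheta$ of length $\lesssim j/m^2$. Summing (13) over $m'$ therefore gives $\int\vartheta^2\mathcal H\,d\vartheta\lesssim qT$. Altogether,

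$$\int_{\xi_0}^1\sqrt\xi\,\mathcal H(\xi)\,d\xi\lesssim qT,\qquad \mathcal H(\xi)\lesssim\frac{mqT}\xi,\qquad|\mu(\xi)-\xi|\lesssim\frac\xi m. \tag{19}$$

*Step 2: a contour around the origin.* Put $\delta=\xi_0/\ln^4m$ and

$$\nu=\sqrt\delta\,qT\asymp\frac{qT}{m\ln^2m}.$$

We must show that $\nu\gtrsim\ln(1/\epsilon)$. On the half-plane $\operatorname{Re}s\ge0$, define

$$\ell(s)=\int_1^m\frac{du}{s+u},\qquad \varphi(s)=\delta\,(1-s^2)\,\ell(s)^4.$$

The function $\varphi$ is analytic, and $\varphi(1)=0$. It is bounded because $|\ell(s)|\le m/|s|$. For $\omega\ge0$, we have $\ell(\mathrm i\omega)=U-\mathrm iW$, where

$$U=\frac12\ln\frac{\omega^2+m^2}{\omega^2+1},\qquad 0\le W\le\arctan\omega\lesssim\frac\omega{\sqrt{1+\omega^2}}.$$

The function $U$ decreases from $\ln m$ to zero. Let $\omega_*$ solve $U(\omega_*)=4$. For large $m$, we have $\omega_*\asymp m$.

For $\omega\le\omega_*$, let $\xi(\omega)=\delta(1+\omega^2)U^4$. Using $U'\ge-\omega/(1+\omega^2)$ and $U\ge4$, we get

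$$\frac{\xi'}\xi\ge\frac\omega{1+\omega^2},\qquad|\varphi(\mathrm i\omega)-\xi|=\xi\,\big|(1-\mathrm iW/U)^4-1\big|\lesssim\frac{\xi W}U. \tag{20}$$

Thus $\xi$ increases from $\xi_0$ to a value $\xi_1\asymp\delta m^2\asymp\ln^{-4}m$, and $2\xi_1\le1$ for large $m$. Since $\sqrt\xi=\sqrt{\delta(1+\omega^2)}\,U^2$, the two relations in (20) imply

$$\frac{|\varphi(\mathrm i\omega)-\xi|^2}{1+\omega^2}\lesssim\frac{\xi^2\omega^2}{U^2(1+\omega^2)^2}\le\sqrt\delta\,\sqrt\xi\,\xi'. \tag{21}$$

By (19), some $\xi_*\in[\xi_1,2\xi_1]$ satisfies $\mathcal H(\xi_*)\lesssim qT\xi_1^{-3/2}$. For $\omega>\omega_*$, set $\xi(\omega)=\xi_*$. In that range, $|\varphi(\mathrm i\omega)|\lesssim\delta m^2\asymp\xi_1$.

*Step 3: the Poisson inequality.* Let $\Delta(\omega)=|\varphi(\mathrm i\omega)-\mu(\xi(\omega))|$. We estimate the two terms of (14) along the contour. By (19) and (21),

$$\int_0^\infty\frac{\Delta^2\,\mathcal H(\xi(\omega))}{1+\omega^2}\,d\omega\lesssim\sqrt\delta\int_{\xi_0}^{\xi_1}\sqrt\xi\,\mathcal H\,d\xi+\frac{qT}m\int_0^{\omega_*}\frac{\xi\,d\omega}{1+\omega^2}+\frac{\sqrt{\xi_1}\,qT}{\omega_*}\lesssim\nu. \tag{22}$$

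The middle term accounts for $|\mu(\xi)-\xi|$. It is $\lesssim qT/m^2$, because $\xi/(1+\omega^2)\le\xi_0$ on $[0,\omega_*]$.

In both ranges of $\omega$, we have $\Delta(\omega)\lesssim\delta(1+\omega^2)\ln^3m$. Hence $\Delta\sqrt{m^3qT}\lesssim(1+\omega^2)\sqrt\nu$. Using $\ln(1+u)\le4u^{1/4}$, we obtain

$$\int_0^\infty\ln\Big(1+2\Delta\sqrt{m^3qT}\Big)\frac{d\omega}{1+\omega^2}\lesssim\nu^{1/8}. \tag{23}$$

The function $\Psi\circ\varphi$ is bounded and analytic on the closed right half-plane, and it commutes with complex conjugation. Apply the Poisson inequality to $\ln|\Psi\circ\varphi|$ at $s=1$, and use (14), (22) and (23):

$$\ln\frac1{2\epsilon}\le\ln\frac{\Psi(0)}\epsilon\le\frac2\pi\int_0^\infty\ln\frac{|\Psi(\varphi(\mathrm i\omega))|}\epsilon\,\frac{d\omega}{1+\omega^2}\lesssim\nu^{1/8}+\nu.$$

The left side is at least $\ln2$, which forces $\nu\gtrsim1$. It is also at least $\frac12\ln(1/\epsilon)$. Therefore $\nu\gtrsim\ln(1/\epsilon)$, which proves (a).

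(b) Take $m'=m$ in the proof of Lemma 5. Variation of constants, (16) and (17) give

$$\frac14\le\Psi(0)-\Psi(\mu_1)=\mu_1\int_0^T\tilde g_0\,\tilde\psi_1\,dt\lesssim\frac{\sqrt{qT}}m\,\|\tilde g_0\|.$$

By (18) with $j=0$, we have $\mathsf E[\bar y^2]\gtrsim m/(qT)$. Every realization of the random input satisfies $\bar b=0$ and $0<\|b\|^2\le m$. Hence one of them satisfies (b). ∎

## VI. CONCLUSIONS

Unacknowledged, unlabeled broadcasts over lossy links with symmetric reliabilities support accelerated consensus and optimization, given a shared clock and bounds on the network parameters. On bounded-degree networks with reliabilities bounded below and $\lambda_2\gtrsim1/m$, our nonsmooth rate matches that of the optimal reliable synchronous method up to logarithmic factors. For linear schemes with common deterministic coefficients, the consensus time on lossy rings of approximately known size is exactly of order $m\ln^2m\,\ln(1/\epsilon)$, whatever the memory or the schedule.

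Our lower bounds concern linear schemes only. We have not shown that the last term in Proposition 2 is necessary for general optimization algorithms. It also remains open whether that rate can be reached without a shared clock.

## APPENDIX

*Proof of Lemma 1:* We have $\rho_i\le1$, and $\rho_i(\mu)=0$ for $\mu<\lambda$. Hence $\rho_i(\mu)\le\sqrt{\mu/\lambda}$.

For the other bound, suppose that $a=\sqrt{\rho_i(\mu)}>0$, and let

$$u=a^{-1}\sum_{k\ge2:\ \lambda_k\le\mu}[\phi_k]_i\,\phi_k.$$

Then $\|u\|=1$, $u_i=a$, $\mathbf 1^Tu=0$ and $u^TLu\le\mu$. The set $Y=\{j:u_j>a/2\}$ contains $i$, omits some agent, and has at most $4/a^2$ elements. Some $j\notin Y$ is therefore joined to $i$ by a path of at most $|Y|$ links, each of effective resistance at most $R$. By the triangle inequality for effective resistance,

$$a^2/4\le(u_i-u_j)^2\le|Y|R\mu\le4R\mu/a^2.$$

Thus $a^2\le\sqrt{16R\mu}$. ∎

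*Proof of Lemma 2:* A broadcast by agent $j$ produces a jump $\Delta^j$ of $M$. Its $i$-th entry is $x_j-x_i$ if agent $i$ hears the broadcast, and zero otherwise. We have $Q=\sum_j\mathsf E[\Delta^j(\Delta^j)^T]$, where the expectation is over the receptions only.

Since $G$ is positive semidefinite, $(\Delta^j)^TG\Delta^j\le\max_iG_{ii}\,(\sum_i|\Delta_i^j|)^2$. By independence and the Cauchy–Schwarz inequality,

$$\mathsf E\Big(\sum_i|\Delta_i^j|\Big)^2\le\sum_ip_{ij}(x_j-x_i)^2+\Big(\sum_ip_{ij}|x_j-x_i|\Big)^2\le D\sum_ip_{ij}(x_j-x_i)^2.$$

The sum of the right side over $j$ is $2Dx^TLx$. ∎

*Proof of Lemma 3:* The choice of $J$ gives $2^{J-1}\le(\chi\lambda)^{-1/2}\le2^J$. Since $\kappa/\beta=\omega_1J^{-2}(\chi\lambda)^{-1/2}$, we have

$$\tfrac49\,\omega_1\le\kappa/\beta\le2\omega_J. \tag{24}$$

As $\sum_\ell\kappa_\ell\le2\kappa$, it follows that $h(0)\le5\kappa/\omega_1=20\gamma/\lambda$. Inverting the transforms at $\mu=0$ gives the formula for $\psi_0$, and

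$$g_0(t)=\beta+\sum_\ell\kappa_\ell\,\frac{1-e^{-(\omega_\ell+\gamma)t}}{\omega_\ell+\gamma}\in[0,h(0)].$$

Now fix $\mu\ge\lambda$, and let $Z(s)=s+\mu h(s)$. Where no argument is shown, $h$ and $Z$ are evaluated at $\mathrm i\omega$.

We first show that $|Z|\ge2\gamma$. If $|\omega|\le\omega_1$, then $\operatorname{Re}Z\ge\lambda\kappa/(2\omega_1)=2\gamma$. Suppose that $|\omega|\ge\omega_1$. The real part of each term of $h$ is at least $\omega_1/\sqrt{\omega^2+\omega_1^2}$ times its modulus, so the same is true of $h$. Writing $h^*$ for the complex conjugate, we get

$$|Z|\ge\frac{|\operatorname{Im}(Zh^*)|}{|h|}=\frac{|\omega|\operatorname{Re}h}{|h|}\ge\frac{\omega_1}{\sqrt2}\ge2\gamma.$$

In the closed right half-plane, $Z(s)$ has positive real part. By Rouché's theorem on large half-discs, $Z(s)-\gamma$ has no zero there. On the imaginary axis, $|Z-\gamma|\ge|Z|/2$. The transform of $e^{\gamma t}g_\mu(t)$ is $h(s)/(Z(s)-\gamma)$, so Plancherel's theorem gives

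$$\Gamma(\mu)\le\frac2\pi\int_{\mathbb R}\frac{\mu|h|^2}{|Z|^2}\,d\omega. \tag{25}$$

Since $1/Z(s)\sim1/s$ at infinity, integration around the same half-discs gives

$$\int_{\mathbb R}\frac{\mu\operatorname{Re}h}{|Z|^2}\,d\omega=\int_{\mathbb R}\operatorname{Re}\frac1Z\,d\omega=\pi. \tag{26}$$

All terms of $h$ lie in one closed quadrant, so

$$|h|\ge\frac\kappa{|\mathrm i\omega+\omega_1|}. \tag{27}$$

Put $\Omega=\sqrt{\kappa\mu}\ge\omega_1$. For $|\omega|\le\Omega/3$, relation (27) implies $\mu|h|\ge2|\omega|$, and hence $|Z|\ge\mu|h|/2$. This range contributes $\lesssim\Omega/\mu=\sqrt{\kappa/\mu}$ to (25).

For $|\omega|\ge\omega_1/3$, we claim that $\operatorname{Re}h\ge\kappa/(4J|\omega|)$. If $|\omega|\le2\omega_J$, some $\ell$ has $|\omega|/\omega_\ell\in[1/3,2]$, and that term alone gives the bound. Otherwise, (24) gives $\beta\ge\kappa/|\omega|$. We also have $\operatorname{Re}h\ge\beta$ and $|h|\le\beta+2\kappa/|\omega|$. Therefore

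$$\frac{|h|^2}{\operatorname{Re}h}\le2\beta+\frac{32J\kappa}{|\omega|}.$$

By (26), the range $|\omega|\ge\Omega/3$ contributes $\lesssim\beta+J\sqrt{\kappa/\mu}$ to (25). This proves the bound on $\Gamma(\mu)$.

Finally, the Cauchy–Schwarz inequality gives $|h|^2\le h(0)\operatorname{Re}h$. By (25) and (26), $\Gamma(\mu)\le2h(0)\le40\gamma/\lambda$. The transform of $e^{\gamma t}\psi_\mu(t)$ is $5\gamma/\big((s+\omega_1)(Z(s)-\gamma)\big)$. Relation (27) and Plancherel's theorem thus yield

$$\mu\int_0^\infty e^{2\gamma t}\psi_\mu(t)^2dt\le\frac{25\gamma^2}{\kappa^2}\,\Gamma(\mu)\lesssim\frac\lambda\gamma,$$

where we used $\kappa=16\gamma^2/\lambda$. ∎
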